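# Copy and Move On: A Short Proof for Reconstructing Corrupted Periodic Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afshar, Amir, Goodrich and Matias showed that a string of length $n$ over $\sigma$ letters, within Hamming distance $d\ge1$ of a periodic string of period $p$, can be reconstructed with $O(\min(\sigma n,\ d\sigma|p|+d|p|\lg\frac{n}{d+1}))$ substring queries, provided that $d$ is known. We obtain this bound from a two-line loop and one charging argument. The algorithm never identifies a period, counts errors, or discards a letter it has learned, and it does not need to know $d$. Changing one parameter gives a short proof of their $O(\sigma|p|+\lg n)$ bound for uncorrupted strings.

## 1 Introduction

In ***exact learning***, a hidden object must be identified with certainty from the answers to queries. Suppose that Bob has written down a string, $S$, and will tell Alice, for any string $X$ she names, whether $X$ is a substring of $S$. Alice chooses each question after hearing the previous answers, and the number of questions she needs to recover $S$ is her ***query complexity***. This game models interactive DNA sequencing by hybridization, where each question costs an experiment [7].

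If $S$ repeats a short pattern, apart from a few typos, Alice should be able to guess long stretches of it at once. Her difficulty is that, when a guess fails, she cannot tell whether the pattern was wrong or she has met a typo. We show that she never has to decide.

### 1.1 Related Work

Skiena and Sundaram [7] introduced the model and showed that $O(\sigma n)$ queries suffice for every string, by extending a known substring one letter at a time, first to the right and then to the left. Richomme and Rosenfeld [6] improved the lower-order terms for known $n$.

The closest work is that of Afshar *et al.* [1], whose main theorem we reprove. For each candidate length $i$, they learn a substring of length $(2d+1)i$ and take a majority vote among its blocks to select a candidate period. They expand this candidate in both directions, tracking its alignment and its mismatches, and abandon the expansion when the mismatches exceed $d$. To get the minimum with $\sigma n$, they interleave this procedure with a second algorithm. We know of no other proof of the full theorem.

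Fici, Prezza and Venturini [3] give bounds in terms of compressibility. These include $O(\sigma g\lg n)$ queries for strings with a grammar of size $g$, and $O(\tau)$ queries for binary strings of known length that compress to $\tau$ bits. Their algorithm for strings with few runs alternates letter extensions with doubling searches, as does the expansion step of [1]. We use the same outline.

Our rule for choosing what to guess is a form of Floyd's tortoise-and-hare cycle detection [5]. Smith [8] used that idea to predict ultimately periodic infinite words with two heads that move apart after each wrong prediction. Our contribution is to bring this rule to substring queries and to bound its failures in terms of the Hamming distance.

### 1.2 Our Results

We give short, self-contained proofs of the following:

- The bound of [1, Theorem 1] for corrupted periodic strings, with the assumption that $d$ is known removed.
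- The bound of [1, Theorem 2] for uncorrupted periodic strings of unknown length.

For the first result, a loop counter replaces the majority vote, the error budget, the restarts and the interleaving. The whole proof is in Sections 2.1 and 2.3.

### 1.3 Preliminaries

Strings are over a known alphabet of $\sigma$ letters. We write $X[i]$ for a letter of $X$, counting from 1, $X[..i]$ for a prefix, $X^R$ for the reversal, and $X^\infty$ for $XXX\cdots$. The empty string is $\varepsilon$.

A nonempty prefix $p$ of $X$ is a ***period*** of $X$ if $X$ is a prefix of $p^\infty$. If also $|X|\ge2|p|$, then $X$ is ***periodic***. A string $S$ of length $n$ is a ***$d$-corrupted periodic string***, with ***approximate period*** $p$, if it differs in at most $d$ positions from a length-$n$ periodic string $S'$ of period $p$. We take $d<n$, since $n-1$ substitutions already make any string constant.

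We use two standard primitives.

- To ***append a letter*** to a substring $T$ of $S$, query $Ta$ for each letter $a$ and keep the first extension that is a substring [7]. This takes at most $\sigma$ queries, and it *fails* if there is no such extension.
- A ***doubling search*** finds an integer $x\ge0$ from tests "is $y\le x$?" by trying $y=1,3,7,\dots$ and then bisecting (see [2]). This takes at most $2\lg(x+1)+1$ tests.

## 2 Substring Queries

Our main goal is the following theorem.

**Theorem 1.** *There is a deterministic algorithm that, given none of $n$, $d$ and $|p|$, reconstructs any length-$n$ $d$-corrupted periodic string with approximate period $p$ using*

$$O\left(\min\left(\sigma n,\ (d+1)\,|p|\left(\sigma+\lg\frac{n}{d+1}\right)\right)\right)$$

*substring queries.*

In particular, $p$ may be a smallest approximate period, and for $d\ge1$ this is the bound of [1]. For $d=0$, where their factor $d$ must be read as $d+1$, we also recover their sharper result.

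**Theorem 2.** *There is a deterministic algorithm that, given neither $n$ nor $|p|$, reconstructs any length-$n$ periodic string of period $p$ using $O(\sigma|p|+\lg n)$ substring queries.*

We first describe the algorithm common to both theorems. We then treat the uncorrupted and corrupted cases, which are independent of each other.

### 2.1 Growing a Substring

Each round of Algorithm 1 learns two letters and then copies from $s_j$ positions back for as long as the result remains a substring. The ***shift*** $s_j$, with $1\le s_j\le|T|$, is the only parameter. For Theorem 1 it is simply $s_j=j$. Query counts appear in parentheses.

> **Algorithm 1.** $\mathsf{Grow}(T)$, for a substring $T$ of $S$.
>
> **For** $j=1,2,3,\dots$
>
> 1. Append a letter to $T$, twice. As soon as an attempt fails, **return** the current $T$. $\quad(2\sigma)$
> 2. Let $q$ be the last $s_j$ letters of $T$. Find the longest prefix $P$ of $q^\infty$ such that $TP$ is a substring of $S$, and set $T=TP$. $\quad(2\lg(|P|+1)+1)$

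Line 2 is a doubling search for $|P|$, which is valid because a prefix of a substring is a substring.

To reconstruct $S$, we call $\mathsf{Grow}(\varepsilon)$ and then apply the mirror image of $\mathsf{Grow}$ to extend the result to the left. Both calls terminate, since $T$ remains a substring and grows in every completed round. The first result has no right extension, so it occurs only as a suffix of $S$. The second result ends with the first, so it is also a suffix. It has no left extension, so it equals $S$.

The mirrored call is just $\mathsf{Grow}$ for the hidden string $S^R$, with each query reversed, and $S^R$ satisfies the same hypothesis as $S$ with the same $n$, $d$ and $|p|$. Hence it suffices to analyze one call, started from an arbitrary substring.

Fix such a call. Let $U$ be the string it returns, so that every intermediate $T$ is a prefix of $U$, and let $r$ be the number of rounds it completes. Let $t_0$ be the initial length of $T$, let $t_j$ be its length after round $j$, and put $\ell_j=t_j-t_{j-1}$. Then $\ell_j\ge2$ and $\sum_j\ell_j\le n$. Including the final, unfinished round, the number of queries is at most

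$$2\sigma+\sum_{j=1}^{r}\bigl(2\sigma+1+2\lg\ell_j\bigr).\tag{1}$$

For $1\le j<r$, let $x_j=t_j+1$ be the position of $U$ at which the copying of round $j$ stopped. The next letter to be copied was $U[x_j-s_j]$. By the maximality of $P$, the string $U[..t_j]\cdot U[x_j-s_j]$ is not a substring of $S$, whereas $U[..t_j]\cdot U[x_j]$ is. Therefore

$$U[x_j]\ne U[x_j-s_j]\qquad(1\le j<r).\tag{2}$$

### 2.2 Uncorrupted Periodic Strings

Without errors, we let $s_j$ be the length of the smallest period of $T$ at the start of line 2. The analysis uses the usual index calculation behind the weak form of Fine and Wilf's lemma [4].

*Proof of Theorem 2.* Since $T$ is a substring of $S$, we have $s_j\le|p|$. Line 2 preserves the period, so $U[..t_j]$ has a period of length $s_j$. If $t_j\ge2|p|$ for some $1\le j<r$, then

$$U[x_j]=U[x_j-|p|]=U[x_j-|p|-s_j]=U[x_j-s_j],$$

contradicting (2). Thus the rounds before round $r$ add fewer than $2|p|$ letters in total and contribute $O(\sigma|p|)$ to (1). The remaining terms are $O(\sigma+\lg n)$. ∎

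### 2.3 Corrupted Periodic Strings

Now take $s_j=j$, which is allowed because $|T|\ge2j$ at line 2 of round $j$. Every $|p|$-th round then copies from a whole number of periods back, so only an error or the end of the string can stop it. The next lemma shows that one error can stop at most two such rounds.

**Lemma 1.** *If $s_j=j$ for all $j$, then $r\le(2d+1)|p|$.*

*Proof.* Fix an occurrence of $U$ in $S$, and call a position of $U$ an *error* if its letter differs from the aligned letter of $S'$. There are at most $d$ errors.

For $1\le j<r$, put $y_j=x_j-j$. If $|p|$ divides $j$, then the letters of $S'$ aligned with $x_j$ and $y_j$ are equal. By (2), one of $x_j$ and $y_j$ is then an error.

Each round adds at least two letters, so from one round to the next, $x_j$ increases by at least 2 and $y_j$ by at least 1. Each error is therefore equal to $x_j$ for at most one $j$, and to $y_j$ for at most one $j$. Hence at most $2d$ of the integers $1,\dots,r-1$ are multiples of $|p|$, which gives $r\le(2d+1)|p|$. ∎

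*Proof of Theorem 1.* We use the inequality $\lg z\le z$, valid for all $z>0$. Since $r\le n$ and $\sum_j\lg\ell_j\le n$, the count (1) is $O(\sigma n)$.

For the other bound, put $L=n/(d+1)\ge1$. Then

$$\sum_{j=1}^r\lg\ell_j\;=\;r\lg L+\sum_{j=1}^r\lg\frac{\ell_j}{L}\;\le\;r\lg L+\frac nL\;=\;r\lg L+d+1.$$

By Lemma 1, the count (1) is thus also $O\bigl((d+1)|p|(\sigma+\lg L)\bigr)$. ∎

*Remark 1.* The second letter in line 1 is what keeps $y_j$ moving. Suppose that we appended only one letter per round, that $S=ba^{n-1}$, and that the first letter found was $b$. Every round would then try to copy that same $b$, and we would need $n$ rounds even though $d=|p|=1$.

## 3 Conclusion and Open Questions

A corrupted periodic string can be reconstructed within the bound of [1] without finding its period or knowing how many errors it has. We aimed for simplicity and do not claim that this bound is optimal.

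Our charging argument is specific to substitutions, because a single insertion or deletion can misalign every pair of positions that straddles it. Afshar *et al.* ask about reconstruction under edit distance, and we leave open whether an equally simple choice of shifts works well there.

## References

1. R. Afshar, A. Amir, M. T. Goodrich, P. Matias. Adaptive exact learning in a mixed-up world: dealing with periodicity, errors and jumbled-index queries in string reconstruction. *SPIRE 2020*, LNCS 12303, 155–174. arXiv:2007.08787.
2. J. L. Bentley, A. C.-C. Yao. An almost optimal algorithm for unbounded searching. *Inf. Process. Lett.* 5(3), 82–87 (1976).
3. G. Fici, N. Prezza, R. Venturini. Adaptive learning of compressible strings. *Theor. Comput. Sci.* 896, 46–52 (2021).
4. N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 109–114 (1965).
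5. D. E. Knuth. *The Art of Computer Programming, Vol. 2: Seminumerical Algorithms*. Addison-Wesley (1969). Section 3.1, Exercise 6.
6. G. Richomme, M. Rosenfeld. Reconstructing words using queries on subwords or factors. arXiv:2301.01571 (2023).
7. S. S. Skiena, G. Sundaram. Reconstructing strings from substrings. *J. Comput. Biol.* 2(2), 333–353 (1995).
8. T. Smith. Prediction of infinite words with automata. arXiv:1603.02597 (2016).
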